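\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\Bz}{\mathcal{B}_0}
\newcommand{\X}{\mathcal{X}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{\textbf{On Endogenous Weighting with Model-Based Outcomes:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Arkhangelsky, Yanagimoto, and Zohar for the consistency of one-step GMM estimators of group-level policy effects. Expanding one square writes the limiting objective as a positive definite quadratic form minus a linear term in the slope alone. Both directions of the criterion follow from the sign of this function. The argument also corrects the statement. The original covariance condition is always sufficient, and it is necessary when the space of policy effects is as large as identification permits. For every smaller space we give a counterexample to necessity. In all cases, consistency is equivalent to orthogonality between the covariance and that space. We also give short proofs of the accompanying results on minimum distance estimation.
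\end{abstract}

\section{Introduction}\label{sec:intro}

Policies assigned to municipalities, firms, or markets are often evaluated through parameters that must themselves be estimated, such as a child penalty or a wage premium. One can estimate these parameters group by group and regress them on the policy, or fit a single pooled model with policy interactions. \citet{AYZ}, henceforth AYZ, show that the pooled approach can fail under random assignment, because the policy can move the weight that each group receives. Their main result, Proposition~1, states that the one-step GMM estimator is consistent if and only if a certain weighted covariance between the policy and residual heterogeneity vanishes.\footnote{Statements, proofs, and numbering refer to the arXiv version titled \emph{On Causal Inference with Model-Based Outcomes}. The paper also circulates as RFBerlin Discussion Paper 149/26, whose text we have not compared.}

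Their proof computes the bias. It passes to an orthonormal basis, vectorizes the normal equations with Kronecker products, and solves an unrestricted problem through a Schur complement. It then projects the solution onto the permitted effects in a random metric and takes the limit of the projection. Is any of this needed to decide whether the bias is zero?

We show that it is not, and our contribution has three parts.

First, we prove the criterion by a sign argument (Proposition~\ref{prop:main}). Center the intercept at its best population value and the slope at the truth. The limiting objective is then zero at the origin and nonnegative whenever the slope is correct. The estimator is therefore inconsistent exactly when the objective takes a negative value, and this can be read from its linear term. The proof uses only the law of large numbers and elementary facts about quadratic polynomials.

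Second, we determine the scope of the original statement. Its ``only if'' direction is false for some restricted specifications, including the two-way model with a constant effect, and Proposition~\ref{prop:sharp} identifies all of them. Our criterion is exact for every specification that AYZ allow, so it contains every true case of their result.

Third, we treat the two-step minimum distance (MD) estimator. The same proof covers sample selection with small groups, and a single inequality yields both the bias bound and the asymptotic normality result of AYZ.

The framework and the covariance condition are due to AYZ, and theirs is the only earlier proof of the criterion that we know. The closest other work is \citet{MW}. Building on \citet{AB}, they compare one-step and two-step estimators of interaction effects and show that the former can be inconsistent by computing its probability limit. \citet{GHK} study the related contamination bias in linear regression.

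Our tools are classical. Concentrating out nuisance coefficients goes back to \citet{FW}, and the reading of a least squares limit as a population minimizer is familiar from \citet{White}. \citet{HP} show how working with a convex objective shortens asymptotic arguments. Judging a restricted optimum by the linear term of the objective is the idea behind the score test \citep{Rao}. \citet[Theorem~2.1]{KBBC} bound the least squares error above and below by the score, which characterizes consistency of a whole coefficient vector. Our Proposition~\ref{prop:bound} is a constrained variant of their upper bound. What we add is an arrangement of these ideas that handles the fixed effects, the intercept, and the slope restrictions without constructing a residualized design or inverting a partitioned matrix.

Section~\ref{sec:framework} describes the model, Section~\ref{sec:gmm} states the GMM results, Section~\ref{sec:md} turns to MD estimation, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs.

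\section{Framework}\label{sec:framework}

We recall the setting of AYZ, starting from their leading example.

\subsection{Motivating Example: Child Penalties}\label{sec:example}

Let $Y_{g,i}$ be the change in earnings of individual $i$ in municipality $g$, and let $E_{g,i}$ indicate a first birth. The population regression of $Y_{g,i}$ on $(1,E_{g,i})$ within the municipality has coefficients $(\delta_g,\tau_g)$, where $\tau_g$ is the child penalty. To measure the effect of a childcare policy $W_g$ on $\tau_g$, the one-step approach fits
\begin{equation}\label{eq:pooled}
Y_{g,i}=\delta_g+(\alpha+\beta W_g)E_{g,i}+u_{g,i}
\end{equation}
by pooled OLS. The influence of a municipality on this fit depends on its birth rate, which may itself respond to $W_g$.

\subsection{Formal Setup}

Group $g=1,\dots,G$ receives a policy $W_g\in\R^p$, and its microdata $D_{g,i}$ are drawn from $F_g=F_g(W_g)$, where $F_g(\cdot)$ is a random family of potential distributions. The outcome $\theta_g(w)\in\R^k$ is the unique solution of
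\[
\E_{F_g(w)}[h_1(D_{g,i})-h_2(D_{g,i})\theta]=0 .
\]
Write $\theta_g=\theta_g(W_g)$ and $H_{2,g}=\E_{F_g}[h_2(D_{g,i})]$.

The researcher fits $\theta_g$ by $\alpha+\Gamma\lambda_g+BW_g$. The known $k\times q$ matrix $\Gamma$ has full column rank, with $q=0$ allowed, and the $\lambda_g$ are group fixed effects. The common parameters $(\alpha,B)$ range over the linear space
\[
\X:=\{a\in\R^k:\Gamma^\top a=0\}\times\Bz ,
\]
where $\Bz$ is a given subspace of $\R^{k\times p}$. Let $M_\Gamma$ be the orthogonal projection onto the null space of $\Gamma^\top$. Matrices carry the inner product $\langle K,K'\rangle=\operatorname{tr}(K^\top K')$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We maintain the identification condition of AYZ (their Assumption~A.1) throughout.

\begin{assumption}\label{as:id}
The map $B\mapsto M_\Gamma B$ is injective on $\Bz$.
\end{assumption}

We call such a subspace \emph{admissible}. The map takes values in $\{K\in\R^{k\times p}:M_\Gamma K=K\}$, which has dimension $(k-q)p$. We call $\Bz$ \emph{maximal} if $\dim\Bz=(k-q)p$, that is, if the map is onto.

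\section{GMM}\label{sec:gmm}

As in AYZ, this section treats the within-group population moments as observed and lets $G\to\infty$. The moment function of group $g$ equals $H_{2,g}(\theta_g-\theta)$. With weighting matrices $A_g$, the estimator $\hat B^{GMM}$ is therefore the slope in
\begin{equation}\label{eq:gmm}
\min_{(\alpha,B)\in\X}\ \sum_{g=1}^G|\theta_g-\alpha-BW_g|_g^2,
\qquad
|v|_g^2:=\min_{\lambda}\,(v-\Gamma\lambda)^\top\tilde A_g(v-\Gamma\lambda),
\end{equation}
where $\tilde A_g:=H_{2,g}^\top A_gH_{2,g}$. The quantity $|v|_g^2$ is a quadratic form in $v$, being the squared distance from $\tilde A_g^{1/2}v$ to the column space of $\tilde A_g^{1/2}\Gamma$. We never need its matrix.

\subsection{The Consistency Criterion}

We use the causal model of AYZ and make their regularity conditions explicit.

\begin{assumption}\label{as:model}
The pairs $(W_g,F_g(\cdot))$ are i.i.d., $W_g$ is independent of $F_g(\cdot)$, and $\Var[W_g]$ is finite and positive definite. For some $B_0\in\Bz$, we have $\theta_g(w)=\alpha_g+B_0w$.
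\end{assumption}

\begin{assumption}\label{as:reg}
The triples $(W_g,\alpha_g,\tilde A_g)$ are i.i.d., and $\tilde A_g$ is symmetric and positive definite. Moreover, $\E|\alpha_g|_g^2<\infty$ and $\E[(1+\|W_g\|^2)|v|_g^2]<\infty$ for each $v\in\R^k$.
\end{assumption}

Assumption~\ref{as:reg} asks for no more than the original argument uses. That argument takes $\tilde A_g$ to be positive definite, and its law of large numbers requires $(1+\|W_g\|^2)M_\Gamma\tilde A_gM_\Gamma$ to be integrable. This gives our second moment condition, since $|v|_g^2\le v^\top M_\Gamma\tilde A_gM_\Gamma v$. Given the second, the first is needed for the expectation in their definition of the population intercept to be finite:
\[
\alpha^0:=\argmin_{\alpha:\,\Gamma^\top\alpha=0}\E|\alpha_g-\alpha|_g^2 .
\]
Let $\lambda_g^0$ attain the minimum that defines $|\alpha_g-\alpha^0|_g^2$, and set
\[
\epsilon_g^0:=\alpha_g-\alpha^0-\Gamma\lambda_g^0,
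\qquad
C:=\Cov[\tilde A_g\epsilon_g^0,W_g]\in\R^{k\times p}.
\]
Proposition~1 of AYZ asserts that $\hat B^{GMM}$ is consistent if and only if $M_\Gamma C=0$.

\begin{prop}[Consistency]\label{prop:main}
Under Assumptions~\ref{as:model} and~\ref{as:reg}, $\hat B^{GMM}$ converges almost surely to a constant $B_{lim}$, and
\[
B_{lim}=B_0\quad\Longleftrightarrow\quad C\perp\Bz .
\]
In particular, $M_\Gamma C=0$ always implies $B_{lim}=B_0$, and the two are equivalent when $\Bz$ is maximal.
\end{prop}

The proof, in Appendix~\ref{app:main}, shows that at $(\alpha,B)=(\alpha^0+a,B_0+\Delta)$ the limiting objective equals, up to a constant,
\begin{equation}\label{eq:L}
L(a,\Delta):=\E|a+\Delta W_g|_g^2-2\langle C,\Delta\rangle .
\end{equation}
If $C\perp\Bz$, the minimum of $L$ is at the origin. Otherwise the minimum is negative, which requires $\Delta\ne0$.

Maximality cannot be dropped from the last claim of Proposition~\ref{prop:main}. Without it, the condition of AYZ characterizes a stronger property than consistency.

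\begin{prop}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Bz$ is not maximal, there is a model satisfying Assumptions~\ref{as:model} and~\ref{as:reg} in which $B_{lim}=B_0$ and $M_\Gamma C\ne0$.
\item[(b)] Under these assumptions, $M_\Gamma C=0$ if and only if GMM is consistent for every admissible space of effects containing $\Bz$.
\end{enumerate}
\end{prop}

Part (a) applies to the two-way specification $\theta_{g,t}=\alpha_t+\lambda_g+\beta W_{g,t}+\nu_{g,t}$ with $k\ge2$ periods, for which $\dim\Bz=1<(k-1)k$. Here $\Bz$ is spanned by $I_k$, so consistency requires only $\operatorname{tr}C=0$. The biases of different periods can cancel.

\subsection{Motivating Example: Reading Off the Weights}

In \eqref{eq:pooled}, we have $\theta_g=(\delta_g,\tau_g)^\top$, $\Gamma=(1,0)^\top$, and $\Bz=\{(0,\beta)^\top:\beta\in\R\}$, which is maximal. Let $\pi_g\in(0,1)$ be the birth rate and $\sigma_g^2=\pi_g(1-\pi_g)$. With equally sized municipalities, OLS corresponds to $A_g=H_{2,g}^{-1}$, so
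\[
|v|_g^2=\min_\lambda\E_{F_g}\big[(v_1-\lambda+v_2E_{g,i})^2\big]=\sigma_g^2v_2^2 .
\]
Proposition~\ref{prop:main} says that pooled OLS is consistent exactly when
\[
\E\big[\sigma_g^2(\tau_g(0)-\bar\tau)W_g\big]=0,
\qquad
\bar\tau:=\E[\sigma_g^2\tau_g(0)]/\E[\sigma_g^2].
\]
Random assignment does not guarantee this, because $\sigma_g^2$ depends on $W_g$.

\begin{remark}[The role of fixed effects]
The objective in the proof of AYZ omits $\Gamma\lambda_g$, and the weight is obtained by restricting $\tilde A_g$ to the null space of $\Gamma^\top$. This generally differs from minimizing over $\lambda_g$. In the example it gives $\pi_g$ in place of the correct weight $\sigma_g^2$, which appears in their main text. Working with $|\cdot|_g$ closes this gap.
\end{remark}

\section{Minimum Distance Estimation}\label{sec:md}

Now let group $g$ contain $n_g<\infty$ units. Let $\omega_g\in\{0,1\}$ indicate that its first-step estimate $\hat\theta_g$ exists. Put $\varepsilon_g=\hat\theta_g-\theta_g$ if $\omega_g=1$ and $\varepsilon_g=0$ otherwise. After the fixed effects are removed, $(\hat\alpha^{MD},\hat B^{MD})$ solves
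\begin{equation}\label{eq:md}
\min_{(\alpha,B)\in\X}\ \sum_{g=1}^G\omega_g\|M_\Gamma(\theta_g+\varepsilon_g-\alpha-BW_g)\|^2 .
\end{equation}
The oracle $(\alpha^\star,B^\star)$ solves the same problem with all $\omega_g=1$ and $\varepsilon_g=0$. Its residuals are $r_g^\star:=M_\Gamma(\theta_g-\alpha^\star-B^\star W_g)$. Write $z_g:=(1,W_g^\top)^\top$, and let $N:=\sum_g(1-\omega_g)$ count the discarded groups.

\subsection{The Selection Problem}

As AYZ observe, selection acts like the weight $\tilde A_g=\omega_gI_k$. Let $C_\omega$ be the matrix $C$ for this weight.

\begin{corollary}[Small Groups]\label{cor:md}
Let Assumption~\ref{as:model} hold, and let $(W_g,\alpha_g,\omega_g,\varepsilon_g)$ be i.i.d.\ with $\E[\omega_g\|M_\Gamma\alpha_g\|^2]<\infty$, $\E\|\varepsilon_gz_g^\top\|<\infty$, and $\E[\varepsilon_g\mid W_g]=0$. Suppose the retained groups identify the parameters: $\E[\omega_g\|M_\Gamma(a+\Delta W_g)\|^2]>0$ for all nonzero $(a,\Delta)\in\X$. Then $\hat B^{MD}$ is consistent for $B_0$ if and only if $C_\omega\perp\Bz$.
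\end{corollary}

For maximal $\Bz$, this is the condition $M_\Gamma C_\omega=0$ of Corollary~1 in AYZ.

\subsection{Inference for the MD Estimator}

One deterministic inequality controls selection and first-step noise together. Let $\kappa$ be the largest number in $(0,1]$ with $\|M_\Gamma B\|\ge\kappa\|B\|$ on $\Bz$. It exists by Assumption~\ref{as:id}.

\begin{prop}[Distance to the Oracle]\label{prop:bound}
If $\hat\Sigma:=G^{-1}\sum_g\omega_gz_gz_g^\top$ is positive definite, then
\[
\big\|(\hat\alpha^{MD}-\alpha^\star,\hat B^{MD}-B^\star)\big\|\le\frac{\|R\|}{\kappa\,\lambda_{\min}(\hat\Sigma)},
\qquad
R:=\frac1G\sum_{g=1}^G\big(\varepsilon_g-(1-\omega_g)r_g^\star\big)z_g^\top .
\]
\end{prop}

When all $\varepsilon_g=0$, the triangle inequality gives $\|R\|\le(N/G)\max_g\|z_g\|\max_g\|r_g^\star\|$. This yields Proposition~2 of AYZ, with the constant in their appendix. Keeping the noise yields their Proposition~3.

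\begin{prop}[Asymptotic Normality]\label{prop:normal}
Suppose the following conditions hold, with constants uniform in $g$ and $G$:
\begin{enumerate}
\item[(i)] $\mathbb{P}[\omega_g=0]\lesssim e^{-cn_g}$ and $\sum_ge^{-cn_g}=o(\sqrt G)$ for some $c>0$;
\item[(ii)] $\E\|\varepsilon_g\|^2\lesssim1/n_g$, and the $\varepsilon_g$ are independent with mean zero given a $\sigma$-field $\mathcal F$ for which all $(\omega_g,W_g)$ are measurable;
\item[(iii)] $G^{-1}\sum_gz_gz_g^\top$ converges in probability to a positive definite matrix;
\item[(iv)] $\max_g\|W_g\|$ and $\max_g\|r_g^\star\|$ are $O_p(1)$.
\end{enumerate}
Then $\sqrt G(\hat B^{MD}-B^\star)\to0$ in probability. Hence, if $\sqrt G(B^\star-B_0)$ is asymptotically normal, $\sqrt G(\hat B^{MD}-B_0)$ has the same limit.
\end{prop}

Condition (iv) records the boundedness that AYZ invoke within their proof.

\section{Conclusion}\label{sec:conclusion}

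Whether a one-step estimator is consistent can be decided without computing its bias. The covariance found by AYZ is the linear term of the centered objective, and bias arises exactly when some permitted change in the slope has a nonzero inner product with it. Restrictions on the slope can hide a nonzero covariance, but then an admissible relaxation of those restrictions makes the estimator inconsistent. The correction therefore leaves their practical warning about one-step methods in place.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
\textbf{Positivity.} The quadratic form $\E|a+\Delta W_g|_g^2$ is finite by Assumption~\ref{as:reg}, and it is positive definite on $\X$. Indeed, if it vanishes, then $a+M_\Gamma\Delta W_g=0$ almost surely, because $\tilde A_g$ is positive definite. Since $\Var[W_g]$ is positive definite, $M_\Gamma\Delta=0$ and $a=0$, and Assumption~\ref{as:id} gives $\Delta=0$. The case $\Delta=0$ also shows that $\alpha^0$ exists and is unique.

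\textbf{Expansion.} The choice of $\lambda_g^0$ gives $\Gamma^\top\tilde A_g\epsilon_g^0=0$. When we expand the square of $\epsilon_g^0-(v+\Gamma\lambda)$ in the metric $\tilde A_g$, the cross term is therefore free of $\lambda$. Minimizing over $\lambda$,
\begin{equation}\label{eq:square}
|\alpha_g-\alpha^0-v|_g^2=|\alpha_g-\alpha^0|_g^2-2v^\top\tilde A_g\epsilon_g^0+|v|_g^2
\qquad\text{for all }v\in\R^k.
\end{equation}
For $v$ affine in $W_g$, the three squares are integrable, and hence so is the cross term. Because $|\cdot|_g$ ignores the columns of $\Gamma$, $\alpha^0$ minimizes $\E|\alpha_g-\alpha|_g^2$ over all of $\R^k$. For constant $v$, the linear term in \eqref{eq:square} must then have mean zero. Thus $\E[\tilde A_g\epsilon_g^0]=0$ and $C=\E[\tilde A_g\epsilon_g^0W_g^\top]$.

Now put $v=a+\Delta W_g$ and average \eqref{eq:square} over $g$. By \eqref{eq:gmm}, the pair $(\hat\alpha^{GMM}-\alpha^0,\hat B^{GMM}-B_0)$ minimizes a quadratic polynomial on $\X$. By the strong law, its linear and quadratic coefficients converge almost surely to those of
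\[
L(a,\Delta)=\E|a+\Delta W_g|_g^2-2\langle C,\Delta\rangle .
\]
The minimizer $H^{-1}b$ of $x^\top Hx-2b^\top x$ is continuous in $(H,b)$ wherever $H$ is positive definite. So the pair converges almost surely to the unique minimizer $(\bar a,\bar\Delta)$ of $L$ on $\X$, and $B_{lim}=B_0+\bar\Delta$.

\textbf{Sign.} If $C\perp\Bz$, then $L$ is positive away from the origin, so $\bar\Delta=0$. Otherwise, choose $\Delta\in\Bz$ with $\langle C,\Delta\rangle>0$. Then $L(0,t\Delta)<0$ for small $t>0$, whereas $L(a,0)\ge0$ for every $a$, so $\bar\Delta\ne0$. This proves the equivalence.

Finally, $\Gamma^\top\tilde A_g\epsilon_g^0=0$ gives $M_\Gamma C=C$, so $M_\Gamma C=0$ implies $C\perp\Bz$. If $\Bz$ is maximal, then $C=M_\Gamma\Delta$ for some $\Delta\in\Bz$, and $C\perp\Bz$ forces $\|C\|^2=\langle C,\Delta\rangle=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
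\textbf{Part (a).} Since $\Bz$ is not maximal, there is a matrix $K=M_\Gamma K\ne0$ orthogonal to $M_\Gamma\Bz$, and hence to $\Bz$. Let $S_g$ and $W_g$ be independent and uniform on $\{-1,1\}^p$, i.i.d.\ across groups, and fix $B_0\in\Bz$. Under $F_g(w)$, a unit has outcome $Y=KS_g+B_0w$ and a binary event indicator $E$ with mean
\[
\pi_g(w):=\frac{p+1+S_g^\top w}{2p+2}\in(0,1).
\]
Take $h_1=EY$, $h_2=EI_k$, and $A_g=H_{2,g}^{-1}$, which is pooled OLS on the units with $E=1$. Then $\alpha_g=KS_g$ and $\tilde A_g=\pi_gI_k$ with $\pi_g=\pi_g(W_g)$, and both assumptions hold. By independence,
\[
\E[\pi_gS_g]=0,
\qquad
\E[\pi_gS_gW_g^\top]=\frac{\E[S_gS_g^\top]\,\E[W_gW_g^\top]}{2p+2}=\frac{I_p}{2p+2}.
\]
The first identity and $\Gamma^\top K=0$ give $\alpha^0=0$ and $\epsilon_g^0=KS_g$. The second gives $C=K/(2p+2)$. Thus $M_\Gamma C\ne0$ and $C\perp\Bz$, and Proposition~\ref{prop:main} gives $B_{lim}=B_0$.

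\textbf{Part (b).} The matrix $C=M_\Gamma C$ does not depend on the space of effects. If $C=0$, Proposition~\ref{prop:main} gives consistency for every admissible space containing $\Bz$. Conversely, suppose consistency holds for all these spaces. The subspace $\Bz$ meets the kernel of $B\mapsto M_\Gamma B$ only at zero, so it extends to a complement of that kernel in $\R^{k\times p}$. This complement is admissible and maximal, and Proposition~\ref{prop:main} applied to it gives $M_\Gamma C=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:md}}

\begin{proof}
Repeat Appendix~\ref{app:main} with $\tilde A_g=\omega_gI_k$, so that $|v|_g^2=\omega_g\|M_\Gamma v\|^2$. Positive definiteness of $\tilde A_g$ was used only in the positivity step, whose conclusion is now assumed. The errors $\varepsilon_g$ add to the averaged objective a constant and the linear form $-2G^{-1}\sum_g\varepsilon_g^\top M_\Gamma(a+\Delta W_g)$. Its coefficients tend to zero by the strong law. The limit $L$ and the sign argument are therefore unchanged.
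\end{proof}

\subsection{Proof of Proposition~\ref{prop:bound}}

\begin{proof}
Let $\Theta:=(\hat\alpha^{MD}-\alpha^\star,\hat B^{MD}-B^\star)\in\X$, viewed as a $k\times(1+p)$ matrix, and let $X:=M_\Gamma\Theta$. Then $\|X\|\ge\kappa\|\Theta\|$. The first-order conditions of the MD and oracle problems in the direction $\Theta$ are
\[
\sum_g\omega_g(r_g^\star+\varepsilon_g-Xz_g)^\top Xz_g=0,
\qquad
\sum_g(r_g^\star)^\top Xz_g=0 .
\]
Subtracting them and using $\omega_g\varepsilon_g=\varepsilon_g$, we obtain
\[
\lambda_{\min}(\hat\Sigma)\|X\|^2\le\frac1G\sum_g\omega_g\|Xz_g\|^2=\langle R,X\rangle\le\|R\|\,\|X\| .
\]
Hence $\kappa\|\Theta\|\le\|X\|\le\|R\|/\lambda_{\min}(\hat\Sigma)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:normal}}

\begin{proof}
By (i) and Markov's inequality, $N=o_p(\sqrt G)$. With (iii) and (iv), this shows that $\hat\Sigma$ has a positive definite probability limit and that $\sum_g(1-\omega_g)r_g^\star z_g^\top=o_p(\sqrt G)$.

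For all $m,n\ge1$ we have $1/n\le1/m+e^{cm}e^{-cn}$, as the cases $n\ge m$ and $n<m$ show. Condition (i) thus gives $\limsup_G G^{-1}\sum_g1/n_g\le1/m$ for every $m$, so $G^{-1}\sum_g1/n_g\to0$. By (ii) and (iv),
\[
\E\bigg[\Big\|\frac1{\sqrt G}\sum_g\varepsilon_gz_g^\top\Big\|^2\,\bigg|\,\mathcal F\bigg]
\le\max_g\|z_g\|^2\cdot\frac1G\sum_g\E\big[\|\varepsilon_g\|^2\mid\mathcal F\big]=o_p(1),
\]
since the last average has expectation $O(G^{-1}\sum_g1/n_g)$. The conditional Markov inequality gives $\sum_g\varepsilon_gz_g^\top=o_p(\sqrt G)$. Hence $\sqrt G\,R=o_p(1)$, and Proposition~\ref{prop:bound} and Slutsky's theorem complete the proof.
\end{proof}

\end{document}
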